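# A Short Proof of the Core Characterization of Invalid Interaction Patterns in NAT Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-impeding noisy-AND tree (NAT) marks each pair of its causes as undermining or reinforcing. Xiang proved that a full pattern of such marks comes from no NAT exactly when it contains a core, that is, a set of two or more causes with no uniform bipartition. We give a short, self-contained proof. It lets the output gate temporarily have a single input, so that its type can be prescribed and any two trees can be combined by one operation. The proof needs no auxiliary theorem, no cases on gate types, no connected components and no normalization of the tree. It also covers partial patterns, if missing marks are ignored in the definition of a core. We then deduce the correctness of Xiang's extraction algorithms, after a small correction to the way they pass on a detected core.

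*Keywords:* Bayesian networks; causal models; non-impeding noisy-AND trees; pairwise causal interaction; cographs

## 1. Introduction

A NAT model specifies a conditional probability table of a Bayesian network through a tree of gates. The tree determines, for every two causes, whether they undermine or reinforce each other. These bits form its pairwise causal interaction (PCI) pattern. A pattern estimated from a table or from data need not belong to any NAT, in which case it is invalid.

The central structural result of Xiang [1, Theorem 5] is that a full pattern is invalid iff it contains a PCI core. It supports the analysis of an algorithm that detects invalid patterns [1, Theorem 7], and through it the guarantee that a closest NAT is extracted from any pattern [1, Theorem 8].

The characterization has older counterparts in graph theory. If reinforcing pairs are regarded as edges, a NAT is a cotree and a valid full pattern is a cograph. The theorem then says that a graph is a cograph iff each induced subgraph on two or more vertices is disconnected or has a disconnected complement. This is among the characterizations of Corneil, Lerchs and Stewart Burlingham [2]. Böcker and Dress [3] treat tree representations with arbitrarily many labels (see also [4]). Partial patterns correspond to the cograph sandwich problem [5] and to partial orthology relations, which are characterized through connected components by Lafond and El-Mabrouk [6] and by Nøjgaard et al. [7].

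Our contribution is therefore a proof rather than a new characterization. The only real obstacle is that gate types in a NAT must alternate. The proofs known to us handle this by cases on the types, by recursing on connected components, or by repairing a non-alternating tree afterwards. We avoid all three by building, for each set of causes, one tree of each output type. Only this half of the proof is changed. The other half is the usual common-ancestor argument for cotrees.

Section 2 gives the definitions. Section 3 proves the characterization and compares the proof with earlier ones. Sections 4 and 5 deduce the algorithmic theorems of [1]. None of our proofs relies on a cited result.

## 2. Background

We follow the terminology of [1], where arcs point from causes toward the output. A tree thus has many roots and one leaf. A gate has type $u$ (direct, undermining) or $r$ (dual, reinforcing), and $\bar t$ denotes the type other than $t$. All sets are finite.

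**Definition 1.** *A **NAT** over a set $C$ of causes is a directed tree in which one node, the **leaf**, has no child and every other node has exactly one. Its nodes without parents are the causes in $C$. The remaining nodes, which include the leaf, are **gates** of type $u$ or $r$. Adjacent gates differ in type, and every gate has at least two parents.*

The *root set* $R(v)$ of a node $v$ consists of the causes whose paths to the leaf contain $v$. Two distinct causes *meet* at the first node common to their paths.

**Definition 2.** *A **PCI pattern** $\pi$ over $C$ assigns a bit $\pi(x,y)\in\{u,r\}$ to some unordered pairs of distinct causes. It is **full** if every pair has a bit, and **partial** otherwise. A tree over $S\subseteq C$ **fits** $\pi$ if each defined bit $\pi(x,y)$ with $x,y\in S$ is the type of the gate where $x$ and $y$ meet. The pattern is **valid** if some NAT over $C$ fits it, and **invalid** otherwise.*

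Each NAT over $C$ fits exactly one full pattern over $C$, called its pattern.

**Definition 3.** *A partition of $S\subseteq C$ into non-empty sets $X$ and $Y$ is a **uniform bipartition** of **value** $t$ if every defined bit $\pi(x,y)$ with $x\in X$ and $y\in Y$ equals $t$. A set $S\subseteq C$ with $|S|\geq 2$ is a **core** of $\pi$ if it has no uniform bipartition.*

For full patterns these are the notions of [1], except that we use the word core for the set $S$ rather than for the sub-pattern over $S$. Cores with missing bits are not considered in [1].

## 3. Characterization of Invalid Patterns by PCI Cores

### 3.1. Proof by Prescribing the Leaf Type

We relax Def. 1 at a single node.

**Definition 4.** *For $t\in\{u,r\}$, a **$t$-tree** is defined as a NAT is, except that its leaf must have type $t$ and is allowed to have just one parent.*

Theorem 1 below, restricted to full patterns, is [1, Theorem 5].

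**Theorem 1.** *A full or partial PCI pattern $\pi$ over $C$ ($|C|\geq 2$) is invalid iff it has a core.*

Proof: [Sufficiency] Suppose that a NAT over $C$ fits $\pi$, and let $S\subseteq C$ with $|S|\geq 2$. Take the gate $g$ farthest from the leaf with $S\subseteq R(g)$, and a parent $p$ of $g$ whose root set intersects $S$. By the choice of $g$, the set $S\setminus R(p)$ is non-empty. Each of its causes meets each cause of $S\cap R(p)$ at $g$. These two sets form a uniform bipartition, so $S$ is not a core.

[Necessity] Suppose that $\pi$ has no core. We show by induction on $|S|$ that *every non-empty $S\subseteq C$ has both a $u$-tree and an $r$-tree that fit $\pi$*. For $S=\{x\}$, let $x$ feed one gate of the required type.

For $|S|\geq 2$, take any uniform bipartition $\{X,Y\}$ of $S$, and let $t$ be its value. Take fitting $t$-trees over $X$ and $Y$, and identify their leaves. The common leaf has at least two parents and types still alternate, so the resulting $t$-tree is a NAT. It fits $\pi$, since pairs within $X$ or within $Y$ meet where they did before, and all other pairs meet at the leaf. Feeding this NAT into a new leaf of type $\bar t$ gives a fitting $\bar t$-tree and completes the induction.

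The NAT built for $S=C$ shows that $\pi$ is valid. □

### 3.2. Examples

Example 1 traces the construction. Example 2 shows why the partial case needs cores with missing bits.

**Example 1.** *Let $C=\{a,b,c,d\}$, with $\pi(a,b)=r$ and the other five bits equal to $u$. Write $t(\ldots)$ for a gate of type $t$ with the listed inputs. Identifying the leaves of $r(a)$ and $r(b)$ gives $r(a,b)$, and hence also the $u$-tree $u(r(a,b))$. Identifying its leaf with that of $u(c)$ gives $u(r(a,b),c)$. One more step with $u(d)$ gives the NAT $u(r(a,b),c,d)$.*

**Example 2.** *Over $\{a,b,c,d,f\}$, assign $u$ to consecutive pairs of the path $a,b,c,d,f$ and $r$ to those of the path $d,a,c,f,b$. Leave $\pi(a,f)$ and $\pi(b,d)$ missing. Both paths cross every bipartition, so the whole set is a core and $\pi$ is invalid. However, any four causes include a missing bit, and a set of two or three causes is never a core. Hence $\pi$ has no core with all bits defined.*

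### 3.3. Comparison with Earlier Proofs

We know three earlier ways to obtain an alternating tree.

1. *Cases on types.* The induction in [1] works with NATs only. It separates singleton sides from larger ones, compares the leaf types with the value of the bipartition, and uses four merging constructions. A fifth, not listed there, is needed when both leaves have the type opposite to that value. The other direction uses two earlier theorems and a repeated pruning of the tree.

2. *Connected components.* The usual cotree construction, also used in [7], recurses on the components of a graph formed by pairs of one type, and joins their trees at a new gate. One must translate between uniform bipartitions and disconnected graphs. To get alternation, one must also argue from connectivity that no component's tree ends in the type of the new gate.

3. *Contraction.* The shortest argument we know is folklore. It joins the two sides of each bipartition at a new gate, producing a binary tree that need not alternate. A second stage contracts arcs between gates of equal type. One must check that contraction preserves every bit and that the process ends in a NAT.

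The proof of Theorem 1 has one inductive step, accepts any uniform bipartition, and ends with the NAT itself. The saving over [1] is most of the argument. The saving over the folklore proof, which is already short, is smaller: its second stage disappears, at the cost of Def. 4.

Identifying two leaves and adding a new leaf both occur among the cases in [1], and a tree with a one-input end node is the familiar planted tree of enumerative combinatorics. What we have not seen elsewhere is the induction on both leaf types together, which lets one operation serve for every merge.

## 4. NAT Extraction from Full PCI Patterns

### 4.1. Extraction Algorithm

Algo. 1 restates SetNatByPciFI [1, Algorithm 3], with the original line numbers in brackets. To *attach* $X$ means to run the algorithm on $\pi$ restricted to $X$. If the result is a tree, its leaf becomes a parent of $z$. If it is a set of causes, the calling activation returns that set at once.

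**Algorithm 1.** *SetNatByPciFI*$(C,\pi)$

1. Start a tree $T$ with an untyped leaf $z$. Let $I$ be the set of $x$ for which $\{\{x\},C\setminus\{x\}\}$ is uniform. Make each $x\in I$ a parent of $z$, and give $z$ the value of that bipartition as its type. If $I=C$, return $T$. [lines 1–6]
2. Set $C'=C\setminus I$ and $F=\emptyset$. For each uniform bipartition of $C'$ with both sides of size at least 2: if $z$ is untyped, give it the value of the bipartition; if the value equals the type of $z$, add both sides to $F$. [lines 7–14]
3. Attach each inclusion-minimal member of $F$. If these members cover $C'$, return $T$. [lines 15–23]
4. If $I$ and $F$ are both empty, return $C$. [line 24]
5. Attach $C'$ and return $T$. [lines 25–28]

We read line 17 of [1] as comparing distinct sets. We also make one correction. As printed, lines 20 and 26 pass on a returned set only if it is the whole argument of the recursive call, whereas we pass on any returned set. The following example shows that this is necessary.

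**Example 3.** *Take a full pattern in which $\{a,b,c,d\}$ is a core. Add a cause $h$ with bit $u$ to these four, and then a cause $g$ with bit $r$ to all five. The recursive call on $\{a,b,c,d,h\}$ returns $\{a,b,c,d\}$. The printed test in line 26 fails, and this set is treated as a subtree.*

### 4.2. Analysis

Theorem 2 combines completeness and soundness [1, Theorems 6 and 7]. It uses connected components, as in the standard cotree construction, because they are what Algo. 1 computes.

**Theorem 2.** *Let $\pi$ be a full PCI pattern over $C$ ($|C|\geq 2$). If $\pi$ is the pattern of a NAT $\Psi$, Algo. 1 returns $\Psi$. If $\pi$ is invalid, Algo. 1 returns a core.*

Proof: We use induction on $|C|$. If $C$ is a core, then $\pi$ is invalid by Theorem 1, $I$ and $F$ are empty, and step 4 returns $C$.

Otherwise, let $t$ be the value of a uniform bipartition of $C$. The graph $G$ on $C$ whose edges are the pairs with bit $\bar t$ is disconnected. Since $\pi$ is full,

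$$\text{any set with a uniform bipartition of value } \bar t \text{ is connected in } G. \tag{1}$$

Hence all uniform bipartitions of $C$ have value $t$. Moreover, a bipartition of a union of components of $G$ is uniform of value $t$ iff it splits no component.

It follows that $I$ is the union of the singleton components, and $C'$ is the union of the others. The leaf $z$ gets type $t$, in step 1 if $I\neq\emptyset$ and in step 2 otherwise. The family $F$ consists of the non-empty proper subsets of $C'$ that are unions of components. The algorithm therefore ends in step 1, 5 or 3, according as $C'$ has zero, one or several components. In each case it makes the singleton components parents of $z$ and attaches the other components, all of which are smaller than $C$.

Suppose that $\pi$ is the pattern of $\Psi$. The root set of one parent of its leaf forms a uniform bipartition with the rest of $C$, so the leaf has type $t$. Each parent of the leaf is then a cause or a gate of type $\bar t$, and has a connected root set by (1). No edge of $G$ joins two of these root sets, so they are the components of $G$. By induction, the recursive calls return the corresponding subtrees of $\Psi$, and the output is $\Psi$.

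Suppose that $\pi$ is invalid. By Theorem 1 it has a core $S$. If a component $K$ intersects $S$, then $S\subseteq K$, since otherwise $\{S\cap K,S\setminus K\}$ would be uniform. By Theorem 1, the restriction of $\pi$ to $K$ is invalid. By induction, each recursive call returns a NAT or a core, and a call on $K$ returns a core. Hence the output is a core. □

The algorithm SetNatByPciFV of [1] differs only in omitting the statements that return sets. By the proof above, these are never triggered on valid input. Thus [1, Theorem 4] follows as well.

## 5. NAT Extraction from Arbitrary PCI Patterns

The algorithm SetNat [1, Algorithm 4] fills the missing bits in all possible ways, and then switches increasing numbers of defined bits. Let $d(\pi,\tau)$ be the number of defined bits of $\pi$ on which a full pattern $\tau$ disagrees with $\pi$. The algorithm can then be written as follows.

**Algorithm 2.** *SetNat*$(C,\pi)$

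For $k=0,1,2,\ldots$, and for each full pattern $\tau$ with $d(\pi,\tau)=k$, run Algo. 1 on $\tau$. Return the first NAT obtained.

Theorem 3 is [1, Theorem 8], with the correction of Section 4.1.

**Theorem 3.** *For any PCI pattern $\pi$ over $C$ ($|C|\geq 2$), Algo. 2 returns a NAT whose pattern $\psi$ minimizes $d(\pi,\psi)$ among all full valid patterns over $C$. In particular, if $\pi$ is valid, $\psi$ agrees with every defined bit of $\pi$. If $\pi$ is also full, $\psi=\pi$.*

Proof: A single gate fed by all causes is a NAT, so full valid patterns exist and the minimum $k^*$ is defined. Each round tests finitely many patterns. By Theorem 2, each test halts and yields a NAT exactly when the tested pattern is valid, and that NAT has the tested pattern. Hence the first NAT is obtained in round $k^*$. If $\pi$ is valid, then $k^*=0$. □

## 6. Conclusion

Once the leaf may have a single parent, its type can be prescribed. A NAT can then be assembled along any choice of uniform bipartitions by identifying leaves. This proves the core characterization directly from the definitions, for full patterns and, with Def. 3, for partial ones. The correctness theorems for the corrected extraction algorithms follow by one further induction. The statements and algorithms are due to Xiang [1], with the graph-theoretic antecedents noted in Section 1, and we claim no improvement in running time.
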